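\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\spa}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily The sum of a maximally monotone linear relation and\\
a subdifferential is maximally monotone\\ under a sharp constraint qualification}
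\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximally monotone linear relation on a real Banach space, and let $f$ be proper, lower semicontinuous and convex. Yao proved that $A+\partial f$ is maximally monotone if $\dom A$ meets the interior of $\dom\partial f$. We look for the exact requirement on $\dom f$.

We show that if $A+\partial g$ is maximally monotone for all such functions $g$ with $\dom g=\dom f$, then the cone generated by $\dom f-\dom A$ is a linear subspace, not necessarily closed, and the compression of $A$ to the span of $\dom f-\dom f$ is maximally monotone. We prove the converse in reflexive spaces, for symmetric $A$, and for arbitrary $A$ in an arbitrary Banach space under a side condition on the two domains. Special cases, valid in every Banach space, are the sum theorem under the Attouch--Br\'ezis condition and the sum theorem under the inclusion $\dom f\subseteq\dom A$. An example shows that some side condition is needed. It also gives a negative answer to Yao's question on the constraint qualification formulated with Fitzpatrick functions.
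\end{abstract}

\section{Introduction}

In what follows, $X$ is a real Banach space with closed unit ball $B_X$, dual $X^*$ and bidual $X^{**}\supseteq X$. All duality pairings are written $\scal{\cdot}{\cdot}$. An operator $A\colon X\To X^*$ has graph $\gra A$ and domain $\dom A$. A pair $(x,x^*)$ is \emph{monotonically related to} a set $S\subseteq X\times X^*$ if $\scal{x-a}{x^*-a^*}\geq0$ for all $(a,a^*)\in S$. The operator $A$ is \emph{monotone} if each point of $\gra A$ is monotonically related to $\gra A$, and \emph{maximally monotone} if, in addition, no other point is. It is a \emph{linear relation} if $\gra A$ is a linear subspace, and \emph{symmetric} if moreover $\scal{a}{b^*}=\scal{b}{a^*}$ for all $(a,a^*),(b,b^*)\in\gra A$.

A maximally monotone $A$ is \emph{of type (NI)} if
\[
\inf_{(a,a^*)\in\gra A}\scal{x^{**}-a}{x^*-a^*}\leq0,\quad\forall(x^{**},x^*)\in X^{**}\times X^*.
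\]
It is \emph{of type (FPV)} if, whenever an open convex set $U$ meets $\dom A$, each point of $U\times X^*$ that is monotonically related to $\gra A\cap(U\times X^*)$ lies in $\gra A$. The \emph{Fitzpatrick function} of $A$ is
\[
F_A(x,x^*)=\sup_{(a,a^*)\in\gra A}\big(\scal{x}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}\big),
\]
and $P_X$ is the projection of $X\times X^*$ onto $X$. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$, and $f^*$, $\partial f$ for the conjugate and the subdifferential of $f$. For $C\subseteq X$, we write $\iota_C$ for the indicator function, $N_C=\partial\iota_C$ for the normal cone operator, $C^\bot\subseteq X^*$ for the annihilator, and $\cone C=\bigcup_{\lambda>0}\lambda C$.

A \emph{Banach subspace} of $X$ is a linear subspace $Y$, not necessarily closed, with a complete norm $\|\cdot\|_Y$ for which the inclusion $Y\to X$ is continuous. By the closed graph theorem, any two such norms on $Y$ are equivalent. The \emph{compression} of $A$ to $Y$ is the operator $A_Y\colon Y\To Y^*$ given by
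\[
\gra A_Y=\big\{(a,a^*|_Y)\mid (a,a^*)\in\gra A,\ a\in Y\big\}.
\]

Rockafellar \cite{Rock70} proved that the sum of two maximally monotone operators $A,B$ on a reflexive space is maximally monotone if $\dom A\cap\inte\dom B\neq\varnothing$. Yang \cite{Yang} recently showed that this fails in general Banach spaces, even when $B$ is a bounded linear operator of rank one; see also Bo\c{t} \cite{Bot}. The statement does hold in every Banach space when $A$ is a linear relation. Bauschke, Wang and Yao \cite{BWY4} proved this for $B=N_C$, Yao \cite{Yao} for $B=\partial f$, and Borwein and Yao \cite{BY} for arbitrary $B$. Conditions of Attouch--Br\'ezis type \cite{AB}, which ask that a difference of domains generate a closed subspace, are known to suffice when both operators are linear \cite{Voisei06}, when both are of type (NI) \cite{MAS2,VZ1}, and when both domains have nonempty relative interior \cite{VZ2}. For a linear relation $A$, Yao \cite{Yao} asked whether
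\begin{equation}\label{e:Yao}
\cone\big(P_X(\dom F_A)-P_X(\dom F_{\partial f})\big)=X
\end{equation}
makes $A+\partial f$ maximally monotone. Borwein and Yao \cite[Open problem~4.6]{BY} asked the corresponding question for $A+B$ under the condition $\cone(\dom A-\dom B)=X$.

Our subject is Yao's sum $A+\partial f$. The conditions of Rockafellar and of Attouch and Br\'ezis involve $f$ only through its domain, and we look for the weakest condition with this feature. The space $Y=\spa(\dom f-\dom f)$ is always a Banach subspace of $X$, and the condition we find is
\begin{equation}\tag{Q}
\cone(\dom f-\dom A)\text{ is a linear subspace, and $A_Y$ is maximally monotone.}
\end{equation}
The cone in (Q) need not be closed. Theorem~\ref{t:main} shows that (Q) is necessary in every Banach space, and that it is sufficient under any one of three side conditions. One of these is automatic in reflexive spaces and another is automatic for symmetric $A$. The remaining one concerns only $\dom A$ and $\dom f$. In every Banach space we obtain the sum theorem under the Attouch--Br\'ezis condition, the sum theorem when $\dom f\subseteq\dom A$, and cases in which neither assumption holds. Example~\ref{ex:counter} shows that (Q) alone is not sufficient in general, and that \eqref{e:Yao} is not sufficient either.

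The closest precedent we know for the necessity part is the work of Ernst and Th\'era \cite{ET} on the necessity of the classical qualification condition for sums of convex functions. In reflexive spaces there are also criteria for an individual pair of operators, through Yosida approximations \cite{BCP} or through closedness conditions on conjugates \cite{BGW}. These depend on $f$ itself and not only on its domain.

Section~\ref{s:aux} contains the results we quote and five lemmas. In Section~\ref{s:main} we prove the theorem, derive its corollaries and give the examples.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Attouch--Br\'ezis]\label{f:AB}
\emph{(See \cite{AB}.)}
If $f,g\in\Gamma(X)$ and $\cone(\dom f-\dom g)$ is a closed linear subspace, then $\partial(f+g)=\partial f+\partial g$.
\end{fact}

\begin{fact}[Ekeland]\label{f:Ek}
\emph{(See \cite{Ek}.)}
Let $\Phi\in\Gamma(X)$ be bounded below, let $x_0\in\dom\Phi$ and let $\eta>0$. Then some $a\in X$ with $\Phi(a)\leq\Phi(x_0)$ minimizes $\Phi+\eta\|\cdot-a\|$.
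\end{fact}

\begin{fact}[Robinson--Ursescu]\label{f:RU}
\emph{(See \cite[Section~1.3]{Zal}.)}
Let $Z,Y$ be Banach spaces, and let $T\colon Z\To Y$ have a closed convex graph containing $(0,0)$. If $\cone T(Z)=Y$, then $T(B_Z)$ is a neighbourhood of $0$ in $Y$.
\end{fact}

\begin{fact}\label{f:sub}
\emph{(See \cite[Sections~2.2 and~2.4]{Zal}.)}
Let $Z$ be a normed space, and let $p\colon Z\to[-\infty,+\infty]$ be convex and bounded above near $0$, with $p(0)\geq0$. Then $p\geq u$ for some $u\in Z^*$.
\end{fact}

\begin{fact}[Fitzpatrick]\label{f:Fitz}
\emph{(See \cite{Fitz}.)}
For maximally monotone $A$ we have $F_A\geq\scal{\cdot}{\cdot}$, with equality exactly on $\gra A$.
\end{fact}

\begin{fact}[Marques Alves--Svaiter]\label{f:MAS}
\emph{(See \cite[Theorem~4.2]{MAS1}.)}
Let $H\in\Gamma(X\times X^*)$ satisfy $H(x,x^*)\geq\scal{x}{x^*}$ on $X\times X^*$ and $H^*(x^*,x^{**})\geq\scal{x^{**}}{x^*}$ on $X^*\times X^{**}$. Then $\{(x,x^*)\mid H(x,x^*)=\scal{x}{x^*}\}$ is the graph of a maximally monotone operator.
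\end{fact}

\begin{fact}[Simons, Verona--Verona]\label{f:FPV}
\emph{(See \cite[Theorem~44.1]{Si2} or \cite{VV1}.)}
A maximally monotone operator $S$ is of type (FPV) provided that $S+N_V$ is maximally monotone for each closed convex set $V$ whose interior meets $\dom S$.
\end{fact}

\begin{remark}\label{r:lin}
Let $T$ be a monotone linear relation. Both $\gra T$ and the set of points monotonically related to it are invariant under multiplication by nonzero scalars and under translation by elements of $\gra T$. By scaling the test points, we see that $(0,u)$ is monotonically related to $\gra T$ if and only if $u$ annihilates $\dom T$. In particular, $T0=(\dom T)^\bot$ if $T$ is maximally monotone, and $T$ is maximally monotone if it has full domain.
\end{remark}

From here on, $A\colon X\To X^*$ is a maximally monotone linear relation and $D=\dom A$. The function $(a,a^*)\mapsto\scal{a}{a^*}$ is a nonnegative quadratic form on $\gra A$. It is therefore convex there, and its square root is a seminorm.

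\begin{lemma}\label{l:A}
\begin{enumerate}
\item[\rm(i)] With the norm $\|a\|_D=\|a\|+\min_{a^*\in Aa}\|a^*\|$, the space $D$ is a Banach subspace of $X$, and its unit ball $B_D$ is closed in $X$.
\item[\rm(ii)] Suppose that $z\in X$ annihilates $A0$. Then $\alpha(a)=\scal{a-z}{a^*}$, where $a^*\in Aa$, defines a convex function on $D$. On each ball $\rho B_D$ it is bounded, and uniformly continuous for the norm of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By maximality, $\gra A$ contains the limit of each of its bounded nets that converges in the norm$\times$weak$^*$ topology. Thus $\gra A$ is a Banach space, and $D$ is its quotient by $\{0\}\times A0$. The Banach--Alaoglu theorem shows that the minimum is attained and that $B_D$ is closed in $X$.

(ii) Since $A0$ annihilates $D$ and $z$, the function $\alpha$ is well defined. Convexity and boundedness are clear. Let $(a_n,a_n^*)$ and $(d_n,d_n^*)$ be bounded sequences in $\gra A$ with $\|a_n-d_n\|\to0$. Then $\scal{a_n-d_n}{a_n^*-d_n^*}\to0$, so the seminorm property gives $\scal{a_n}{a_n^*}-\scal{d_n}{d_n^*}\to0$. Every weak$^*$ cluster point of $(a_n^*-d_n^*)$ lies in $A0$, so $\scal{z}{a_n^*-d_n^*}\to0$. Hence $\alpha(a_n)-\alpha(d_n)\to0$.
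\end{proof}

\begin{lemma}\label{l:Y}
Let $f\in\Gamma(X)$. Then $Y=\spa(\dom f-\dom f)$ is a Banach subspace of $X$. If $f(0)=0$, its norm can be chosen so that
\begin{equation}\label{e:Y}
\|x\|_Y\leq\max\{1,\|x\|,f(x)\},\quad\forall x\in\dom f.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $f(0)=0$. The set $L=\{x\in B_X\mid f(x)\leq1\}$ is closed, bounded and convex, and it contains $x/\max\{1,\|x\|,f(x)\}$ for each $x\in\dom f$. Hence $Y=\cone(L-L)$, and the Minkowski functional of $L-L$ is a norm on $Y$ that satisfies \eqref{e:Y} and $\|\cdot\|\leq2\|\cdot\|_Y$. If $\sum\|y_n\|_Y<\infty$, write $y_n=t_n(p_n-p_n')$ with $p_n,p_n'\in L$, $t_n>0$ and $\sum t_n<\infty$. Then $\sum y_n$ converges in $X$, and $\sum_{n\geq N}y_n\in(\sum_{n\geq N}t_n)(L-L)$ for every $N$. So the series converges in $Y$.
\end{proof}

\begin{lemma}\label{l:open}
Let $f\in\Gamma(X)$ with $f(0)=0$, and put $C=\dom f$ and $Y=\spa C$. Suppose that $\cone(C-D)$ is a linear subspace. Then
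\begin{equation}\label{e:cone}
Y=\cone\big(C-(C\cap D)\big),
\end{equation}
and there is $\delta>0$ such that $\delta B_Y\subseteq\{f\leq1\}-(B_D\cap B_Y)$.
\end{lemma}

\begin{proof}
The right side of \eqref{e:cone} is a convex cone in $Y$ containing $C$. Given $y\in C$, we have $-ty=c-d$ for some $t>0$, $c\in C$ and $d\in D$. Then $d/(1+t)=(c+ty)/(1+t)\in C\cap D$ and $c/(1+t)\in C$, so this cone contains $-y$. This proves \eqref{e:cone}. Now apply Fact~\ref{f:RU} to $T(d,t)=\{y\in Y\mid f(y+d)\leq t\}$ on the Banach space $(D\cap Y)\times\RR$ with norm $\max\{\|d\|_D,\|d\|_Y,|t|\}$.
\end{proof}

For $f\in\Gamma(X)$ and $(x^{**},x^*)\in X^{**}\times X^*$, we put
\[
m_f(x^{**},x^*)=\sup_{(a,a^*)\in\gra A}\big(\scal{x^{**}}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}-f(a)\big).
\]
The next lemma is the usual value function argument of convex duality, carried out in $Y$. For its use with two linear relations, see \cite{Voisei06}.

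\begin{lemma}\label{l:dual}
In the setting of Lemma~\ref{l:open}, suppose that $m=m_f(x^{**},x^*)<+\infty$. Then there is $u\in Y^*$ such that
\begin{equation}\label{e:dual}
\scal{x^{**}}{a^*}+\scal{a}{x^*|_Y-u}-\scal{a}{a^*}+\scal{c}{u}-f(c)\leq m
\end{equation}
for all $c\in C$ and all $(a,a^*)\in\gra A$ with $a\in Y$.
\end{lemma}

\begin{proof}
For $y\in Y$, let $p(y)$ be the infimum of
\[
m+\scal{a}{a^*}-\scal{x^{**}}{a^*}-\scal{a}{x^*}+f(a+y)
\]
over all $(a,a^*)\in\gra A$ with $a\in Y$. Then $p$ is convex, $p(0)=0$, and $p$ is bounded above on $\delta B_Y$ by Lemma~\ref{l:open}. Take $u\leq p$ from Fact~\ref{f:sub} and put $y=c-a$.
\end{proof}

The last lemma supplies test functions with a prescribed domain.

\begin{lemma}\label{l:hull}
Let $h\in\Gamma(X)$ with $h\geq\|\cdot\|^2$, let $P\subseteq\dom h$ be nonempty, compact and convex, and let $\theta\colon P\to\RR$ be continuous and convex. Define
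\[
g(x)=\inf\big\{\lambda h(c)+(1-\lambda)\theta(p)\mid x=\lambda c+(1-\lambda)p,\ \lambda\in[0,1],\ c\in\dom h,\ p\in P\big\}.
\]
Then $g\in\Gamma(X)$, $\dom g=\dom h$, and $g\leq\theta$ on $P$.
\end{lemma}

\begin{proof}
Only lower semicontinuity needs proof. Let $x_n=\lambda_nc_n+(1-\lambda_n)p_n\to x$ with $\limsup\big(\lambda_nh(c_n)+(1-\lambda_n)\theta(p_n)\big)\leq r<+\infty$. We may assume that $\lambda_n\to\lambda$ and $p_n\to p$. If $\lambda>0$, then $(c_n)$ converges, and $g(x)\leq r$ by the lower semicontinuity of $h$. If $\lambda=0$, then $\lambda_nc_n\to0$ because $\lambda_n\|c_n\|^2$ is bounded. In that case $x=p$ and $g(x)\leq\theta(p)\leq r$.
\end{proof}

\section{Main Result}\label{s:main}

Let $g\in\Gamma(X)$ with $D\cap\dom g\neq\varnothing$. We call $(z,z^*)\in X\times X^*$ a \emph{weak solution for $g$} if
\begin{equation}\label{e:weak}
\scal{a-z}{a^*-z^*}+g(a)\geq g(z),\quad\forall(a,a^*)\in\gra A.
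\end{equation}
Every point of $\gra(A+\partial g)$ is a weak solution. This is Minty's form of a variational inequality. Both this form and the idea of letting a linear operator act from an energy space to its dual are classical; see \cite{Lions}.

\begin{theorem}\label{t:main}
Let $A\colon X\To X^*$ be a maximally monotone linear relation, let $f\in\Gamma(X)$ satisfy $\dom A\cap\dom f\neq\varnothing$, and let $Y=\spa(\dom f-\dom f)$. Consider the following statements.
\begin{enumerate}
\item[\rm(M)] $A+\partial g$ is maximally monotone for every $g\in\Gamma(X)$ with $\dom g=\dom f$.
\item[\rm(W)] For every such $g$, all weak solutions for $g$ belong to $\gra(A+\partial g)$.
\item[\rm(Q)] $\cone(\dom f-\dom A)$ is a linear subspace, and $A_Y$ is maximally monotone.
\end{enumerate}
Then {\rm(M)$\Rightarrow$(W)$\Leftrightarrow$(Q)}. Conversely, suppose that {\rm(Q)} and at least one of the following conditions hold.
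\begin{enumerate}
\item[\rm(a)] There is a Banach subspace $E$ of $X$ such that $E\cap\dom f=\dom A\cap\dom f$ and $\cone(\dom f-E)$ is a closed linear subspace.
\item[\rm(b)] The inclusion $Y\to X$ is weakly compact.
\item[\rm(c)] $A_Y$ is of type (NI).
\end{enumerate}
Then {\rm(M)} holds, and all the operators $A+\partial g$ in {\rm(M)} are of type (FPV).
\end{theorem}

\begin{proof}
Take $(x_0,x_0^*)\in\gra A$ with $x_0\in\dom f$. Replacing a function $g$ by $g(\cdot+x_0)-g(x_0)$ translates both $\gra(A+\partial g)$ and the set of weak solutions by $-(x_0,x_0^*)$. The same replacement for $f$ does not affect (Q) or (a)--(c). So we assume that $f(0)=0$, and we write $C=\dom f$. Then $Y=\spa C$. Since (Q) and (a)--(c) depend on $f$ only through $C$, it is enough to treat $g=f$ when we derive (W) or (M) from them.

\medskip\noindent
\emph{Part 1: {\rm(M)} implies {\rm(W)}.}
If $b^*\in\partial g(a)$, then $\scal{a-z}{b^*}\geq g(a)-g(z)$. Hence every weak solution for $g$ is monotonically related to $\gra(A+\partial g)$.

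\medskip\noindent
\emph{Part 2: {\rm(W)} implies {\rm(Q)}.}
Put $h_0=1+\|\cdot\|^2+\max\{f,0\}$, so that $\dom h_0=C$.

Suppose that the convex cone $\cone(C-D)$ is not a subspace. Then $-e\notin\cone(C-D)$ for some $e\in C$. Let $g$ be given by Lemma~\ref{l:hull} with $h=h_0$, $P=\{te\mid0\leq t\leq1\}$ and $\theta(te)=-\sqrt t$. If $\lambda c+(1-\lambda)te\in D$, then $-(1-\lambda)te\in C-D$, which forces $(1-\lambda)t=0$. Thus $g\geq0$ on $D$ and $g(0)=0$, so $(0,0)$ is a weak solution for $g$. But $g(te)\leq-\sqrt t$ shows that $\partial g(0)=\varnothing$, contrary to (W). Hence $\cone(C-D)$ is a subspace, and \eqref{e:cone} holds.

Let $(y,u)\in Y\times Y^*$ be monotonically related to $\gra A_Y$. We claim that if $P$ is convex and compact in $Y$, with $y\in P\subseteq C$, then
\begin{equation}\label{e:claim}
\text{there is $y^*\in Ay$ such that }\scal{p-y}{y^*}\geq\scal{p-y}{u},\quad\forall p\in P.
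\end{equation}
By \eqref{e:Y}, there is $M\geq1$ with $Mh_0\geq-u$ on $C$. The topologies of $X$ and $Y$ agree on $P$, so Lemma~\ref{l:hull} applies with $h=Mh_0$ and $\theta=-u|_P$. The resulting $g$ satisfies $g\geq-u$ on $C$, with equality on $P$. For $(a,a^*)\in\gra A$ with $a\in C$, we get
\[
\scal{a-y}{a^*}+g(a)-g(y)\geq\scal{a-y}{a^*|_Y-u}\geq0.
\]
So $(y,0)$ is a weak solution for $g$. By (W), some $y^*\in Ay$ satisfies $-y^*\in\partial g(y)$, and \eqref{e:claim} follows.

We now show that $(y,u)\in\gra A_Y$. By \eqref{e:cone} and Remark~\ref{r:lin}, we may assume that $y\in C$. Then \eqref{e:claim} with $P=\{y\}$ gives $y\in D$. By Remark~\ref{r:lin} again, we may assume that $y=0$, and then $u$ annihilates $D\cap Y$.

Suppose that no $y^*\in A0$ satisfies $y^*\geq u$ on $C$. Since $A0\cap nB_{X^*}$ is weak$^*$ compact, for each $n\in\NN$ there is a finite set $S_n\subseteq C$ such that no $y^*\in A0\cap nB_{X^*}$ satisfies $y^*\geq u$ on $S_n$. After multiplying $S_n$ by a small positive number, we have $S_n\subseteq\{f\leq1\}\cap\frac1nB_Y$. The closed convex hull $P$ of $\{0\}\cup\bigcup_nS_n$ in $Y$ is compact and lies in $\{f\leq1\}$. This contradicts \eqref{e:claim}. Hence some $y^*\in A0$ satisfies $y^*\geq u$ on $C$. Both functionals vanish on $C\cap D$, so \eqref{e:cone} gives $y^*|_Y=u$. Thus $A_Y$ is maximally monotone.

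\medskip\noindent
\emph{Part 3: {\rm(Q)} implies {\rm(W)}.}
Define $H(x,x^*)=f(x)+m_f(x,x^*)$ on $X\times X^*$. The weak solutions for $f$ are the points at which $H\leq\scal{\cdot}{\cdot}$. Suppose that $H(x,x^*)<+\infty$, so that $x\in C$, and take $u$ from Lemma~\ref{l:dual}. By \eqref{e:dual} with $c=x$ and by Fact~\ref{f:Fitz} in $Y$,
\[
H(x,x^*)\geq F_{A_Y}(x,x^*|_Y-u)+\scal{x}{u}\geq\scal{x}{x^*}.
\]
If $H(x,x^*)=\scal{x}{x^*}$, then Fact~\ref{f:Fitz} also gives $x_1^*\in Ax$ with $u=(x^*-x_1^*)|_Y$. Inserting $(a,a^*)=(x,x_1^*)$ in \eqref{e:dual}, we obtain $\scal{c-x}{u}\leq f(c)-f(x)$ for all $c\in C$, that is, $x^*-x_1^*\in\partial f(x)$. We have shown that
\begin{equation}\label{e:H}
H\geq\scal{\cdot}{\cdot},\text{ with equality exactly on }\gra(A+\partial f).
\end{equation}
In particular, (W) holds.

\medskip\noindent
\emph{Part 4: {\rm(Q)} and {\rm(a)} imply {\rm(M)}.}
Let $(z,z^*)$ be monotonically related to $\gra(A+\partial f)$, and put
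\[
g=f-z^*+\tfrac12\|\cdot-z\|^2-\tfrac12\|z\|^2,\qquad\Sigma=\{g\leq1\}.
\]
Then $\dom g=C$, $g(0)=0$, and $g$ is bounded below. The set $\Sigma$ is bounded in $X$ and $f$ is bounded above on it, so $\Sigma$ is bounded in $Y$ by \eqref{e:Y}. By Fact~\ref{f:AB}, we have $\partial g(z)=\partial f(z)-z^*$ and
\begin{equation}\label{e:rel}
\scal{a-z}{a^*+b^*}\geq\|a-z\|^2\quad\text{whenever }a^*\in Aa,\ b^*\in\partial g(a).
\end{equation}
We must show that $0\in Az+\partial g(z)$. Let $X_0=\cone(C-E)$. This closed subspace equals $E+Y$. Let $K\subseteq X_0$ be the closure in $X$ of the unit ball of $E$.

\smallskip
\emph{Step 1: for each $R>0$, the set $RK\cap\Sigma$ is a bounded subset of $D$.}
By \eqref{e:cone}, each $y\in Y$ is a positive multiple of $c-c'$ with $c\in C$ and $c'\in C\cap D=C\cap E$. Then $y\in D\Leftrightarrow c\in D\Leftrightarrow c\in E\Leftrightarrow y\in E$. Hence $D\cap Y=E\cap Y$. This is a Banach subspace under each of the norms $\|\cdot\|_D+\|\cdot\|_Y$ and $\|\cdot\|_E+\|\cdot\|_Y$, so there is $\kappa>0$ with
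\begin{equation}\label{e:equiv}
\|x\|_D\leq\kappa(\|x\|_E+\|x\|_Y),\quad\|x\|_E\leq\kappa(\|x\|_D+\|x\|_Y),\quad\forall x\in D\cap Y.
\end{equation}
Let $x\in RK\cap Y$, and take $e_n\to x$ in $X$ with $\|e_n\|_E\leq R$. The open mapping theorem for the addition map $E\times Y\to X_0$ gives $x-e_n=e_n'+y_n$ with $\|e_n'\|_E\to0$ and $\|y_n\|_Y\to0$. Now $x-y_n=e_n+e_n'\in E\cap Y$, and $\limsup\|x-y_n\|_D\leq\kappa(R+\|x\|_Y)$ by \eqref{e:equiv}. As $B_D$ is closed in $X$, it follows that $x\in D$ and $\|x\|_D\leq\kappa(R+\|x\|_Y)$.

\smallskip
\emph{Step 2: given $R,\varepsilon>0$ and a Lipschitz convex function $k\colon X\to\RR$, there are $a\in RK$ and $b^*\in\partial g(a)$ such that}
\begin{equation}\label{e:VI}
g(a)+k(a)\leq k(0)\quad\text{and}\quad k(x)-k(a)+\scal{x-a}{b^*}\geq-\varepsilon,\quad\forall x\in RK.
\end{equation}
Apply Fact~\ref{f:Ek} to $g+k+\iota_{RK}$, starting at $0$, with $\eta\operatorname{diam}(RK)\leq\varepsilon$. Since $\cone(C-RK)=X_0$, Fact~\ref{f:AB} gives $b^*\in\partial g(a)$ with $-b^*\in\partial(k+\iota_{RK}+\eta\|\cdot-a\|)(a)$. This implies \eqref{e:VI}.

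\smallskip
\emph{Step 3: $z$ annihilates $A0$, and $z\in Y$.}
Steps 1 and 2 with $k=0$ give a point $a\in D\cap\dom\partial g$. In \eqref{e:rel} we may add any element of $A0$ to $a^*$, and any element of $X_0^\bot$ to $b^*$. Both subspaces annihilate $a$, so both annihilate $z$. In particular $z\in X_0$.

Since $-z\in\cone(C-E)$, there are $\lambda>0$ and $c\in C$ such that $e=(z+\lambda c)/(1+\lambda)\in E$. Fix $R$ with $e\in RK$, and suppose that $z\notin Y$. Then $e\notin Y$. For each $N\in\NN$, we can therefore separate $e/N$ from the closed convex set $\{g\leq2\}$, which contains $0$. This gives $x^*\in X^*$ with $\scal{e}{x^*}>N$ and $x^*\leq1$ on $\{g\leq2\}$. By convexity, $x^*\leq\max\{1,g/2\}$ on $C$.

Use Step 2 with $k=-x^*$ and $\varepsilon=1$. From $g(a)\leq\scal{a}{x^*}\leq\max\{1,g(a)/2\}$ we get $a\in RK\cap\Sigma$ and $\scal{a}{x^*}\leq1$. Then \eqref{e:VI} gives $\scal{e-a}{b^*}\geq N-2$. Let $a^*\in Aa$ have minimal norm. As $z-a=(1+\lambda)(e-a)-\lambda(c-a)$, inequality \eqref{e:rel} yields
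\[
\scal{a-z}{a^*}\geq\scal{z-a}{b^*}\geq(1+\lambda)(N-2)-\lambda\big(g(c)-\inf g\big).
\]
By Step 1, the left side is bounded independently of $N$. This contradiction shows that $z\in Y$.

\smallskip
\emph{Step 4: construction of a multiplier in $Y^*$.}
Let $\alpha$ be as in Lemma~\ref{l:A}(ii), and put $\varphi=\max\{\alpha,-1\}$. For $n\in\NN$, choose $\rho_n\geq n$ with $nK\cap\Sigma\subseteq\rho_nB_D$, and define
\[
k_n(x)=\inf_{d\in\rho_nB_D}\big(\varphi(d)+\Lambda_n\|x-d\|\big),\quad x\in X.
\]
This function is convex and Lipschitz, and $k_n\geq-1$. By Lemma~\ref{l:A}(ii), we can take $\Lambda_n$ so large that $\varphi-\frac1n\leq k_n\leq\varphi$ on $\rho_nB_D$.

Let $a_n,b_n^*$ be given by Step 2 with $R=n$, $\varepsilon=\frac1n$ and $k=k_n$. Since $k_n(0)\leq\varphi(0)=0$, we have $g(a_n)\leq1$. Hence $a_n\in\rho_nB_D$, and \eqref{e:VI} gives
\begin{equation}\label{e:one}
\varphi(d)-\varphi(a_n)+\scal{d-a_n}{b_n^*}\geq-\tfrac2n,\quad\forall d\in nK\cap nB_D.
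\end{equation}
By \eqref{e:rel}, $\varphi(a_n)+\scal{a_n-z}{b_n^*}\geq\|a_n-z\|^2$. Adding this to \eqref{e:one}, we obtain
\begin{equation}\label{e:two}
\varphi(d)+\scal{d-z}{b_n^*}\geq\|a_n-z\|^2-\tfrac2n,\quad\forall d\in nK\cap nB_D.
\end{equation}

By Lemma~\ref{l:open} applied to $g$, each $y$ in some neighbourhood of $0$ in $Y$ has the form $c-d$ with $g(c)\leq1$ and $d\in B_D\cap B_Y$. For $n\geq2\kappa$, such a $d$ lies in $nK\cap nB_D$ by \eqref{e:equiv}. So \eqref{e:one} gives
\[
\scal{y}{b_n^*}=\scal{c-a_n}{b_n^*}+\scal{a_n-d}{b_n^*}\leq(1-\inf g)+\big(\sup\nolimits_{B_D}\varphi+3\big).
\]
Thus $(b_n^*|_Y)$ is bounded in $Y^*$, and it has a weak$^*$ cluster point $u$. Each $d\in D\cap Y$ lies in $nK\cap nB_D$ for all large $n$. Since $z\in Y$, we can pass to the limit in \eqref{e:two}:
\begin{equation}\label{e:three}
\max\{\alpha(d),-1\}+\scal{d-z}{u}\geq0,\quad\forall d\in D\cap Y.
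\end{equation}

\smallskip
\emph{Step 5: there is $z_1^*\in Az$ with $z_1^*|_Y=-u$.}
The left side of \eqref{e:three} is the maximum of two finite convex functions on $D\cap Y$. By separation in $\RR^2$, some convex combination of them is nonnegative. That is, for some $\mu\in[0,1]$,
\begin{equation}\label{e:four}
\mu\alpha(d)+\scal{d-z}{u}\geq1-\mu,\quad\forall d\in D\cap Y.
\end{equation}
Suppose that $\mu=0$. Then $u$ annihilates $D\cap Y$, so by (Q) and Remark~\ref{r:lin} it is the restriction of an element of $A0$. Step 3 gives $\scal{z}{u}=0$, and \eqref{e:four} fails at $d=0$. Hence $\mu>0$, and \eqref{e:four} shows that $(z,-u/\mu)$ is monotonically related to $\gra A_Y$. By (Q), it belongs to $\gra A_Y$. In particular $z\in D\cap Y$, and \eqref{e:four} with $d=z$ gives $\mu=1$.

\smallskip
\emph{Step 6: $-z_1^*\in\partial g(z)$.}
For large $n$ we may take $d=z$ in \eqref{e:one} and \eqref{e:two}, and $\varphi(z)=0$. From \eqref{e:two} we get $a_n\to z$ in $X$. From \eqref{e:one} and the monotonicity of $A$ we get
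\[
\scal{z-a_n}{b_n^*}\geq\alpha(a_n)-\tfrac2n\geq\scal{a_n-z}{z_1^*}-\tfrac2n\longrightarrow0.
\]
For $c\in C$ we have $g(c)\geq g(a_n)+\scal{c-z}{b_n^*}+\scal{z-a_n}{b_n^*}$. Passing to a subnet along which $b_n^*|_Y\to u$ weak$^*$, and using the lower semicontinuity of $g$, we obtain $g(c)\geq g(z)-\scal{c-z}{z_1^*}$. Thus $0\in Az+\partial g(z)$, as required.

\medskip\noindent
\emph{Part 5: {\rm(Q)} together with {\rm(b)} or {\rm(c)} implies {\rm(M)}.}
The function $H$ of Part 3 is convex and lower semicontinuous. By the monotonicity of $A$,
\[
H(a,a^*+b^*)\leq\scal{a}{a^*}+f(a)+f^*(b^*),\quad\forall(a,a^*)\in\gra A,\ \forall b^*\in X^*.
\]
Hence $H$ is proper, and $H^*(x^*,x^{**})\geq m_f(x^{**},x^*)+f^{**}(x^{**})$. In view of \eqref{e:H} and Fact~\ref{f:MAS}, it suffices to prove that
\begin{equation}\label{e:bidual}
m_f(x^{**},x^*)+f^{**}(x^{**})\geq\scal{x^{**}}{x^*}
\end{equation}
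whenever both terms on the left are finite.

The function $f^{**}+\|\cdot\|=(f+\|\cdot\|)^{**}$ is the weak$^*$ lower semicontinuous hull of $f+\|\cdot\|$ in $X^{**}$, and both of its summands are weak$^*$ lower semicontinuous. So there is a bounded net $(c_i)$ in $C$ with $c_i\to x^{**}$ weak$^*$ and $f(c_i)\to f^{**}(x^{**})$. By \eqref{e:Y}, we may assume that it is bounded in $Y$.

Under (b), it follows that $x^{**}\in X$, and \eqref{e:bidual} is the inequality in \eqref{e:H}. Under (c), let $\xi\in Y^{**}$ be a weak$^*$ cluster point of $(c_i)$. Then $\scal{\xi}{y^*|_Y}=\scal{x^{**}}{y^*}$ for all $y^*\in X^*$. Take $u$ from Lemma~\ref{l:dual}, put $v=x^*|_Y-u$, and pass to the limit in \eqref{e:dual} with $c=c_i$. We find that the left side of \eqref{e:bidual} is at least
\[
\sup_{(a,w)\in\gra A_Y}\big(\scal{\xi}{w}+\scal{a}{v}-\scal{a}{w}\big)+\scal{\xi}{u}
\geq\scal{\xi}{v}+\scal{\xi}{u}=\scal{x^{**}}{x^*},
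\]
where the inequality holds because $A_Y$ is of type (NI).

\medskip\noindent
\emph{Part 6: type (FPV).}
As in \cite{Yao}, we use Fact~\ref{f:FPV}. Let $g\in\Gamma(X)$ with $\dom g=C$, let $V$ be closed and convex, and let $x_1\in\dom(A+\partial g)\cap\inte V$. Then $\cone((C\cap V)-x_1)=\cone(C-x_1)$. Moreover $x_1\in D$, and $x_1\in E$ in case (a). Hence $Y$, $\cone(C-D)$ and $\cone(C-E)$ do not change when $C$ is replaced by $C\cap V$. So $g+\iota_V$ satisfies (Q) and the same side condition as $f$. By Fact~\ref{f:AB} and Parts 4 and 5, the operator $A+\partial g+N_V=A+\partial(g+\iota_V)$ is maximally monotone.
\end{proof}

\begin{remark}\label{r:closed}
If $Y$ is closed in $X$, then (Q) implies (a): take $E=D\cap\spa(\dom f)$ and use \eqref{e:cone}. So (M) and (Q) are equivalent in this case.
\end{remark}

\begin{corollary}\label{c:refl}
In the setting of Theorem~\ref{t:main}, suppose that $X$ is reflexive or that $A$ is symmetric. Then {\rm(M)} and {\rm(Q)} are equivalent.
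\end{corollary}

\begin{proof}
Reflexivity gives (b). If $A$ is symmetric, then $2\scal{b-a}{a^*}\leq\scal{b}{b^*}-\scal{a}{a^*}$ for all $(a,a^*),(b,b^*)\in\gra A$, so $A_Y$ is cyclically monotone. Under (Q) it is therefore the subdifferential of a function in $\Gamma(Y)$ \cite{Rock702}. Such operators are of type (NI) (see \cite{Si2}), so (c) holds.
\end{proof}

\begin{corollary}\label{c:AB}
Let $A$ be a maximally monotone linear relation on a Banach space $X$, and let $f\in\Gamma(X)$. Then $A+\partial f$ is maximally monotone of type (FPV) in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $\dom f\subseteq\dom A$.
\item[\rm(ii)] $\cone(\dom f-\dom A)$ is a closed linear subspace.
\end{enumerate}
If $\dom A$ is closed, then {\rm(ii)} is equivalent to {\rm(M)}.
\end{corollary}

\begin{proof}
Each of (i), (ii) and (M) implies that $D\cap\dom f\neq\varnothing$, so we may assume that $f(0)=0$.

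(i) The cone in (Q) is $D$. The relation $A_Y$ has full domain, so it is maximally monotone by Remark~\ref{r:lin}. Condition (a) holds with $E=X$.

(ii) Condition (a) holds with $E=D$, and the closed subspace in question is $Z=D+Y$. Let $(y,u)$ be monotonically related to $\gra A_Y$. For $x\in Z$, put
\[
p(x)=\inf\big\{\scal{a-y}{a^*}-\scal{v-y}{u}\mid(a,a^*)\in\gra A,\ v\in Y,\ a-v=x\big\}.
\]
Then $p$ is convex and $p(0)\geq0$. By the open mapping theorem, $p$ is bounded above near $0$ in $Z$. Fact~\ref{f:sub} and the Hahn--Banach theorem give $x^*\in X^*$ with $x^*\leq p$ on $Z$. Taking $v=y$, we see that $(y,x^*)$ is monotonically related to $\gra A$, so $x^*\in Ay$. Taking $(a,a^*)=(y,x^*)$ and letting $v$ vary, we get $u=x^*|_Y$. Hence (Q) holds.

Finally, let $D$ be closed and assume (M), so that (Q) holds. By Remark~\ref{r:lin}, each $u\in Y^*$ that annihilates $D\cap Y$ is the restriction of an element of $A0=D^\bot$. Thus the natural map $Y/(D\cap Y)\to X/D$ has a surjective adjoint, and hence closed range. So $\cone(\dom f-D)=D+Y$ is closed.
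\end{proof}

Case (ii) contains the main theorem of \cite{Yao}. It also answers \cite[Open problem~4.6]{BY} positively when $B$ is a subdifferential. For general $B$ the answer is negative by \cite{Yang}.

\subsection{Examples and comments}

The first example uses the operator that illustrates the theorem of \cite{Yao}. It shows that (Q) can be checked in cases not covered by Corollary~\ref{c:AB}.

\begin{example}\label{ex:L1}
Let $X=L^1[0,1]$, and let $Ax=x'$ on the space $D$ of Lipschitz functions with $x(0)=0$. This operator is maximally monotone \cite[Example~4.3]{PheSim}. Put
\begin{align*}
Y_-&=\{x\in X\mid x\text{ is Lipschitz on }[0,\tfrac12]\text{ and }x(0)=0\},\\
Y_+&=\{x\in X\mid x\text{ is Lipschitz on }[\tfrac12,1]\}.
\end{align*}
For $x\in Y_\pm$, let $f_\pm(x)$ be the Lipschitz constant of $x$ on the corresponding half of the interval, and let $f_\pm=+\infty$ elsewhere. Then $f_\pm\in\Gamma(X)$, and $\|\cdot\|_1+f_\pm$ is a complete norm on $Y_\pm$. In both cases $\cone(\dom f_\pm-D)=Y_\pm$ is a proper dense subspace that strictly contains $D$. We claim the following.
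\begin{enumerate}
\item[(i)] $A+\partial g$ is maximally monotone for every $g\in\Gamma(X)$ with $\dom g=Y_-$.
\item[(ii)] $A+\partial g$ is not maximally monotone for some $g\in\Gamma(X)$ with $\dom g=Y_+$.
\end{enumerate}

For (i), let $(z,u)$ be monotonically related to $\gra A_{Y_-}$. After subtracting an element of this graph, we have $z=0$ on $[0,\frac12]$. The functions that vanish there form an isometric copy of $L^1[\frac12,1]$ in $Y_-$. Testing with the elements of $D$ in this copy, and using the maximality of the differentiation operator on $[\frac12,1]$, we get $z\in D$. So we may assume that $z=0$. Then $u$ annihilates $D$, which is dense in $Y_-$, and hence $u=0$. This proves (Q).

To check (a), write $\tilde x(t)=x(1-t)$, and let $E$ consist of the $x\in X$ for which $x-\tilde x$ is Lipschitz on $[0,1]$. It is a Banach subspace under the sum of $\|x\|_1$ and the Lipschitz constant of $x-\tilde x$. Every $x\in X$ is the sum of a function $e$ with $e=\tilde e$ and a function that vanishes on $[0,\frac12]$, so $E+Y_-=X$. If $x\in E\cap Y_-$, then $w=x-\tilde x$ is Lipschitz with $w(\frac12)=0$, and $x=\tilde x+w$ on $[\frac12,1]$. Hence $x\in D$. So $E\cap Y_-=D$, and Theorem~\ref{t:main} gives (i).

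For (ii), let $z$ be the characteristic function of $[\frac12,1]$, and define $u\in Y_+^*$ by $\scal{x}{u}=x(\frac12+)$. For $a\in D$,
\[
\scal{a-z}{Aa}-\scal{a-z}{u}=\tfrac12a(1)^2-a(1)+1>0,
\]
although $z\notin D$. So (Q) fails, and Theorem~\ref{t:main} gives (ii).
\end{example}

\begin{remark}
The sum theorems recalled in the introduction do not yield Example~\ref{ex:L1}(i).
\begin{itemize}
\item The theorems of \cite{BWY4,Yao,BY} need an interior point of $\dom\partial g$, and this set lies in the proper subspace $Y_-$.
\item The theorems of \cite{Voisei06,MAS2,VZ1,VZ2} need a closedness condition of Attouch--Br\'ezis type. Here the difference of the domains spans a proper dense subspace.
\item The criteria of \cite{BCP,BGW} need a reflexive space.
\end{itemize}
\end{remark}

The second example answers Yao's question, and shows that the side conditions in Theorem~\ref{t:main} cannot simply be deleted.

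\begin{example}\label{ex:counter}
Let $W=\RR\oplus_2c_0\oplus_2\ell^1$, so that $W^*=\RR\oplus_2\ell^1\oplus_2\ell^\infty$, and let $X=\ell^2(W)$. We write $x=(x_n)$ with $x_n=(s_n,v_n,w_n)$. Let $\mathbf1=(1,1,\ldots)\in\ell^\infty$ and $\sigma(w)=\scal{w}{\mathbf1}$. Define bounded linear maps $A_n\colon W\to W^*$ by
\[
A_n(s,v,w)=\big(n\sigma(w),\ n^2w,\ (n^2\sigma(w)-ns)\mathbf1-n^2v\big).
\]
Then $\scal{(s,v,w)}{A_n(s,v,w)}=n^2\sigma(w)^2$, so $A_n$ is maximally monotone. If $(p,r,t)=A_n(s,v,w)$, then the sequence $t$ converges to $\sigma(r)-ns$. Therefore
\begin{equation}\label{e:block}
|p|\leq\|r\|_1\quad\text{and}\quad n|s|\leq\|r\|_1+\|t\|_\infty.
\end{equation}

Let $\gra A=\{(x,x^*)\in X\times X^*\mid x_n^*=A_nx_n\text{ for all }n\}$. This operator is linear, monotone, single-valued and densely defined. Let $(z,z^*)$ be monotonically related to $\gra A$, and let $N>n$. Test with the vector $a$ for which $a_n$ is arbitrary, $a_k=z_k$ for the other $k\leq N$, and $a_k=0$ for $k>N$. This gives
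\[
\scal{z_n-a_n}{z_n^*-A_na_n}+\sum_{k>N}\scal{z_k}{z_k^*}\geq0.
\]
Letting $N\to\infty$, we get $z_n^*=A_nz_n$. So $A$ is maximally monotone. By \eqref{e:block},
\begin{equation}\label{e:domA}
\dom A\subseteq\Big\{x\in X\ \Big|\ \sum n^2s_n^2<\infty\Big\}.
\end{equation}

(i) \emph{Condition \eqref{e:Yao} does not imply maximality, even if $f$ is the indicator function of a closed subspace.} Let $V$ be the closed subspace of all $x\in X$ for which $(s_n)$ is a scalar multiple of $(1/n)$. Let $V_0\subseteq V$ be the subspace on which all $s_n$ vanish, and let $f=\iota_V$. If $x=((s_n,0,0))_n\in X$, then
\[
F_A(x,0)\leq\sum_n\sup_{w\in\ell^1}\big(s_nn\sigma(w)-n^2\sigma(w)^2\big)=\tfrac14\sum_ns_n^2<\infty.
\]
Since $V_0\subseteq P_X(\dom F_{\partial f})$, condition \eqref{e:Yao} holds. By \eqref{e:domA}, we have $\dom A\cap V\subseteq V_0$. So if $x^*$ is the functional $x\mapsto s_1$, then $(0,x^*)$ is monotonically related to $\gra(A+\partial f)$. But $x^*\notin V^\bot=(A+\partial f)(0)$.

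(ii) \emph{Condition {\rm(Q)} alone does not imply {\rm(M)}.} Let $f(x)=\sum n(s_n-n^{-3/2})^2$. Then $f\in\Gamma(X)$, and
\[
\dom f=Y=\Big\{x\in X\ \Big|\ \sum ns_n^2<\infty\Big\}\supseteq\dom A.
\]
So the cone in (Q) is the subspace $Y$, which is an $\ell^2$-sum of renormed copies of $W$. Let $(z,u)$ be monotonically related to $\gra A_Y$, with $u_n=(p_n,r_n,t_n)$. The test used above gives $u_n=A_nz_n$ for all $n$. The norms of $X$ and $Y$ are equivalent on $V_0$, so $\sum(\|r_n\|_1^2+\|t_n\|_\infty^2)<\infty$. By \eqref{e:block}, $(u_n)\in X^*$. Hence $(z,u)\in\gra A_Y$, and (Q) holds.

However, a subgradient of $f$ at $x$ has first coordinates $2n(s_n-n^{-3/2})$, and these must be square summable. Since $(n^{-1/2})\notin\ell^2$, inclusion \eqref{e:domA} shows that $\gra(A+\partial f)$ is empty.
\end{example}

Theorem~\ref{t:main} thus characterizes (W) in every Banach space, but it characterizes (M) only under one of (a)--(c).

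\begin{problem}
Which explicit condition on $\dom A$ and $\dom f$, added to {\rm(Q)}, is equivalent to {\rm(M)} in every Banach space? Does {\rm(Q)} imply {\rm(M)} when $A$ itself, rather than $A_Y$, is of type (NI)?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AB}
H.\ Attouch and H.\ Br\'ezis, ``Duality for the sum of convex functions in general Banach spaces'', in \emph{Aspects of Mathematics and its Applications}, North-Holland, pp.~125--133, 1986.

\bibitem{BWY4}
H.H.\ Bauschke, X.\ Wang, and L.\ Yao, ``An answer to S.\ Simons' question on the maximal monotonicity of the sum of a maximal monotone linear operator and a normal cone operator'', \emph{Set-Valued and Variational Analysis}, vol.~17, pp.~195--201, 2009.

\bibitem{BY}
J.M.\ Borwein and L.\ Yao, ``Maximality of the sum of a maximally monotone linear relation and a maximally monotone operator'', \emph{Set-Valued and Variational Analysis}, vol.~21, pp.~603--616, 2013; arXiv:1212.4266.

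\bibitem{Bot}
R.I.\ Bo\c{t}, ``Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator'', arXiv:2609.13906, September 2026.

\bibitem{BGW}
R.I.\ Bo\c{t}, S.-M.\ Grad, and G.\ Wanka, ``Weaker constraint qualifications in maximal monotonicity'', \emph{Numerical Functional Analysis and Optimization}, vol.~28, pp.~27--41, 2007.

\bibitem{BCP}
H.\ Br\'ezis, M.G.\ Crandall, and A.\ Pazy, ``Perturbations of nonlinear maximal monotone sets in Banach space'', \emph{Communications on Pure and Applied Mathematics}, vol.~23, pp.~123--144, 1970.

\bibitem{Ek}
I.\ Ekeland, ``On the variational principle'', \emph{Journal of Mathematical Analysis and Applications}, vol.~47, pp.~324--353, 1974.

\bibitem{ET}
E.\ Ernst and M.\ Th\'era, ``On the necessity of the Moreau--Rockafellar--Robinson qualification condition in Banach spaces'', \emph{Mathematical Programming}, vol.~117, pp.~149--161, 2009.

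\bibitem{Fitz}
S.\ Fitzpatrick, ``Representing monotone operators by convex functions'', \emph{Proceedings of the Centre for Mathematical Analysis, Australian National University}, vol.~20, pp.~59--65, 1988.

\bibitem{Lions}
J.-L.\ Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.

\bibitem{MAS1}
M.\ Marques Alves and B.F.\ Svaiter, ``Br{\o}ndsted--Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces'', \emph{Journal of Convex Analysis}, vol.~15, pp.~693--706, 2008; arXiv:0802.1895.

\bibitem{MAS2}
M.\ Marques Alves and B.F.\ Svaiter, ``A new old class of maximal monotone operators'', \emph{Journal of Convex Analysis}, vol.~16, pp.~881--890, 2009; arXiv:0805.4597.

\bibitem{PheSim}
R.R.\ Phelps and S.\ Simons, ``Unbounded linear monotone operators on nonreflexive Banach spaces'', \emph{Journal of Convex Analysis}, vol.~5, pp.~303--328, 1998.

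\bibitem{Rock70}
R.T.\ Rockafellar, ``On the maximality of sums of nonlinear monotone operators'', \emph{Transactions of the American Mathematical Society}, vol.~149, pp.~75--88, 1970.

\bibitem{Rock702}
R.T.\ Rockafellar, ``On the maximal monotonicity of subdifferential mappings'', \emph{Pacific Journal of Mathematics}, vol.~33, pp.~209--216, 1970.

\bibitem{Si2}
S.\ Simons, \emph{From Hahn-Banach to Monotonicity}, Springer-Verlag, 2008.

\bibitem{VV1}
A.\ Verona and M.E.\ Verona, ``Regular maximal monotone operators'', \emph{Set-Valued Analysis}, vol.~6, pp.~303--312, 1998.

\bibitem{Voisei06}
M.D.\ Voisei, ``The sum theorem for linear maximal monotone operators'', \emph{Mathematical Sciences Research Journal}, vol.~10, pp.~83--85, 2006.

\bibitem{VZ1}
M.D.\ Voisei and C.\ Z\u{a}linescu, ``Strongly-representable monotone operators'', \emph{Journal of Convex Analysis}, vol.~16, pp.~1011--1033, 2009.

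\bibitem{VZ2}
M.D.\ Voisei and C.\ Z\u{a}linescu, ``Maximal monotonicity criteria for the composition and the sum under weak interiority conditions'', \emph{Mathematical Programming (Series B)}, vol.~123, pp.~265--283, 2010.

\bibitem{Yang}
W.\ Yang, ``Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification'', arXiv:2609.10487, September 2026.

\bibitem{Yao}
L.\ Yao, ``The sum of a maximally monotone linear relation and the subdifferential of a proper lower semicontinuous convex function is maximally monotone'', \emph{Set-Valued and Variational Analysis}, vol.~20, pp.~155--167, 2012; arXiv:1010.4346.

\bibitem{Zal}
C.\ Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.

\end{thebibliography}
\end{document}
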